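\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that the Sukhatme--R\'enyi Decomposition of Maxima Characterizes the Exponential among Continuous Distributions on the Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yanev and Chakraborty showed that a single Sukhatme--R\'enyi identity between two sample maxima forces a non-negative random variable to be exponential, provided that its density is analytic and positive at zero. We give a short proof based on a maximum principle for the ratio of two distribution functions. It requires only that the distribution function be continuous, vanish at zero, and have a finite positive right derivative there. A separate argument removes the condition on the derivative.
\end{abstract}

\begin{keyword}
characterization \sep exponential distribution \sep maxima \sep Sukhatme--R\'enyi decomposition \sep maximum principle
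\MSC[2010] 62E10 \sep 62G30
\end{keyword}

\end{frontmatter}

\section{Introduction and Main Results}

The order statistics of an exponential sample are distributed as weighted sums of independent exponential variables (Sukhatme, 1937; R\'enyi, 1953). A natural converse question is whether one such identity, for one sample size, already determines the parent distribution. We consider this question for maxima.

Let $X_1,\ldots,X_n$ be independent copies of a random variable $X$ with cdf $F$, and put $X_{k:k}=\max\{X_1,\ldots,X_k\}$. For fixed integers $n$ and $s$ with $1\le s\le n-1$, the identity in question is
\begin{equation}\label{main}
X_{n-s:n-s}+\frac{X_{n-s+1}}{n-s+1}+\cdots+\frac{X_n}{n}\stackrel{d}{=}X_{n:n}.
\end{equation}

Arnold and Villase\~nor (2013) treated $n=2$, and Chakraborty and Yanev (2013) treated $s=1$, both for analytic densities. Yanev and Chakraborty (2016) proved for all $n$ and $s$ that (\ref{main}) implies exponentiality if $X\ge0$ has an analytic density $f$ with $f(0)>0$. They asked whether analyticity can be weakened. Independently, Milo\v{s}evi\'c and Obradovi\'c (2016) obtained the cases $s=1$ and $s=n-1$ as part of results on general order statistics, and their work was recently extended by Aleksi\'c et al.\ (2026). All these proofs determine the Maclaurin coefficients of $f$ by induction. For general $n$ they rely on identities for Stirling numbers or related alternating sums.

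We instead divide $F$ by the exponential cdf having the same slope at zero. The quotient tends to $1$ at both ends of the half-line, and (\ref{main}) prevents it from having a global maximum above $1$ or a global minimum below $1$. This gives the following result.

\medskip\noindent
{\bf Theorem 1.} {\it Let $F$ be continuous with $F(0)=0$, and suppose that
\begin{equation}\label{slope}
\lim_{x\downarrow0}\frac{F(x)}{x}=\lambda\qquad\mbox{for some }\lambda\in(0,\infty).
\end{equation}
If (\ref{main}) holds for one pair $n,s$ with $1\le s\le n-1$, then $F(x)=1-e^{-\lambda x}$ for all $x\ge0$.}
\medskip

If $X\ge0$ has an analytic density with $f(0)>0$, then the assumptions on $F$ hold with $\lambda=f(0)$. Thus Theorem~1 contains the theorem of Yanev and Chakraborty (2016). With some extra work one can also dispense with (\ref{slope}).

\medskip\noindent
{\bf Theorem 2.} {\it Let $F$ be continuous with $F(0)=0$. If (\ref{main}) holds for one pair $n,s$ with $1\le s\le n-1$, then $X$ is exponential.}
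\medskip

The choice $s=n-1$ gives the full decomposition of the maximum.

\medskip\noindent
{\bf Corollary.} {\it Let $F$ be continuous with $F(0)=0$. If
\[
X_1+\frac{X_2}{2}+\cdots+\frac{X_n}{n}\stackrel{d}{=}X_{n:n}
\]
for one $n\ge2$, then $X$ is exponential.}
\medskip

Deducing uniqueness from the fact that an operator preserves inequalities is an established idea in characterization theory. It underlies the method of intensively monotone operators of Kakosyan et al.\ (1984), which Ahsanullah et al.\ (2011) applied to order statistics with exponential shifts. Examining the extreme values of a quotient is likewise a standard device from maximum principles and Perron--Frobenius theory. Our contribution is the application of these ideas to (\ref{main}); no result from those sources is needed.

Section~2 states two lemmas, Section~3 deduces Theorem~1 from them, and Section~4 proves them. These three sections form the complete proof of the Yanev--Chakraborty theorem. Section~5 is needed only for Theorem~2 and the Corollary. Section~6 closes with some remarks.

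\section{Preliminaries}

For non-negative, non-decreasing, right-continuous functions $A$ and $B$ on $[0,\infty)$, extended by zero to the negative axis, let
\[
(A*B)(x)=\int_{[0,x]}A(x-y)\,dB(y).
\]
This is the distribution function of the convolution of the measures $dA$ and $dB$, so $*$ is commutative and associative. The integral increases with $A$. By commutativity, \emph{a convolution is increasing in each of its factors}.

Put $m=n-s\ge1$, write $A_j(x)=A(jx)$, and define
\[
\T A=A^m*A_{m+1}*\cdots*A_n,
\]
where powers are taken pointwise. Since $X_{k:k}$ has cdf $F^k$ and $X_j/j$ has cdf $F_j$, identity (\ref{main}) says that
\begin{equation}\label{fixed}
\T F=F^n .
\end{equation}

In the two lemmas, $G(x)=1-e^{-\lambda x}$ with $\lambda>0$. The first lemma is the classical Sukhatme--R\'enyi identity.

\medskip\noindent
{\bf Lemma 1.} {\it For every $j\ge2$, we have $G^{j-1}*G_j=G^j$.}

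\medskip\noindent
{\bf Lemma 2.} {\it Let $F$ be a cdf with $F(0)=0$, and let $a>0$. If $F\le aG$ on $[0,\infty)$ and $F<aG$ on some interval $(0,\delta)$, then $\T F<a^nG^n$ on $(0,\infty)$. The same is true with these three inequalities reversed.}

\section{Proof of Theorem 1}

Let $G(x)=1-e^{-\lambda x}$, with $\lambda$ from (\ref{slope}). The quotient $R=F/G$ is continuous and positive on $(0,\infty)$, and it tends to $1$ both at $0$ and at $\infty$.

\medskip\noindent
{\bf Step 1: $F\le G$.} Otherwise $R$ attains a maximum $a>1$ at some $x_0\in(0,\infty)$. Then $F\le aG$ everywhere, and $F<aG$ on some interval $(0,\delta)$. By (\ref{fixed}) and Lemma~2,
\[
F^n(x_0)=\T F(x_0)<a^nG^n(x_0)=F^n(x_0),
\]
which is impossible.

\medskip\noindent
{\bf Step 2: $F\ge G$.} Otherwise $R$ attains a minimum $a\in(0,1)$ at some $x_0\in(0,\infty)$. Then $F\ge aG$ everywhere, and $F>aG$ on some interval $(0,\delta)$. The reversed form of Lemma~2 gives $F^n(x_0)>F^n(x_0)$, which is again impossible.

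\medskip
Hence $F=G$. \hfill$\Box$

\section{Proofs of Lemma 1 and Lemma 2}

\noindent
{\bf Proof of Lemma 1.} For $x\ge0$,
\begin{align*}
(G^{j-1}*G_j)(x)&=\int_0^x(1-e^{-\lambda y})^{j-1}\,j\lambda e^{-j\lambda(x-y)}\,dy\\
&=e^{-j\lambda x}\int_0^x\frac{d}{dy}\,(e^{\lambda y}-1)^j\,dy=G^j(x).\tag*{$\Box$}
\end{align*}

\noindent
{\bf Proof of Lemma 2.} In every factor of $\T F$ except the last, replace $F$ by $aG$. By monotonicity and Lemma~1, the convolution of these factors is at most
\[
a^{n-1}\,G^m*G_{m+1}*\cdots*G_{n-1}=a^{n-1}G^{n-1}.
\]
(If $m=n-1$, the only such factor is the first.) Therefore, for $x>0$,
\begin{align}
\T F(x)&\le a^{n-1}\int_0^xF\bigl(n(x-y)\bigr)\,dG^{n-1}(y)\label{compare}\\
&<a^{n}\int_0^xG\bigl(n(x-y)\bigr)\,dG^{n-1}(y)=a^nG^n(x).\nonumber
\end{align}
The second inequality is strict because $F(n(x-y))<aG(n(x-y))$ for all $y$ slightly smaller than $x$, and $G^{n-1}$ has a positive density on $(0,\infty)$. The final equality is Lemma~1. If the hypotheses are reversed, so is each inequality in this proof. \hfill$\Box$

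\section{Proof of Theorem 2}

Let $F$ be a continuous solution of (\ref{fixed}) with $F(0)=0$, and put
\[
\ell=\liminf_{x\downarrow0}\frac{F(x)}{x},\qquad L=\sup_{x>0}\frac{F(x)}{x}.
\]
Clearly $L>0$ and $\ell\le L$. We show that $0<\ell<\infty$ and $L\le\ell$. Then (\ref{slope}) holds and Theorem~1 applies.

Fix $K\ge1$ and let $\psi(y)=\max\{K,y-1\}$ for $y\ge0$. In Steps A and B we use $\psi$ as a barrier, bounding $L$ in terms of the values of $F$ near zero. Steps C and D estimate these values.

\medskip\noindent
{\bf Step A:} {\it There is a constant $C=C(K)>0$ such that $\T\psi(x)<\psi^n(x)$ for all $x>C$.}

Let $H^{[m]}=\psi^m$ and $H^{[j]}=H^{[j-1]}*\psi_j$ for $m<j\le n$, so that $H^{[n]}=\T\psi$. The measure $d\psi_j$ consists of an atom of mass $K$ at zero and the constant density $j$ on $((K+1)/j,\infty)$. Thus, for large $x$,
\[
H^{[j]}(x)=KH^{[j-1]}(x)+j\int_0^{x-(K+1)/j}H^{[j-1]}(y)\,dy .
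\]
By induction, $H^{[j]}(x)=x^j-c_jx^{j-1}+o(x^{j-1})$ as $x\to\infty$, where
\[
c_m=m,\qquad c_j=(K+1)-K+\frac{j}{j-1}\,c_{j-1}.
\]
Hence $c_n/n=1+\sum_{j=m+1}^n1/j>1$. Since $\psi^n(x)=x^n-nx^{n-1}+o(x^{n-1})$, the claim follows.

\medskip\noindent
{\bf Step B:} {\it We have}
\begin{equation}\label{barrier}
L\le\liminf_{\varepsilon\downarrow0}M(\varepsilon),\qquad\mbox{\it where}\quad
M(\varepsilon)=\max_{0\le y\le C}\frac{F(\varepsilon y)}{\varepsilon\,\psi(y)}.
\end{equation}

Equation (\ref{fixed}) is preserved by dilations and by multiplication by positive constants, so $\Phi(y)=F(\varepsilon y)/\varepsilon$ also solves it. The continuous function $\Phi/\psi$ tends to $0$ at infinity, and so attains a maximum $a>0$ at some $y_0\ge0$. By monotonicity,
\[
a^n\psi^n(y_0)=\Phi^n(y_0)=\T\Phi(y_0)\le a^n\,\T\psi(y_0).
\]
Step A forces $y_0\le C$, and therefore $a=M(\varepsilon)$. For any $x>0$ and $\varepsilon\le x/K$ we obtain
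\[
F(x)\le M(\varepsilon)\,\varepsilon\,\psi(x/\varepsilon)\le M(\varepsilon)\,x,
\]
which proves (\ref{barrier}).

\medskip\noindent
{\bf Step C:} {\it We have $0<\ell<\infty$ and $F(x)\ge G(x):=1-e^{-\ell x}$ for all $x\ge0$.}

Since $M(\varepsilon)\le F(C\varepsilon)/\varepsilon$, inequality (\ref{barrier}) gives $L\le C\ell$. Hence $\ell>0$. Step~2 of Section~3 remains valid when (\ref{slope}) is replaced by $\ell\ge\lambda$, because $R$ is then still positive and $\liminf_{x\downarrow0}R(x)\ge1$. Thus $F(x)\ge1-e^{-\lambda x}$ for every finite $\lambda\in(0,\ell]$. If $\ell$ were infinite, $F$ would equal $1$ on $(0,\infty)$, contrary to its continuity at zero. So $\ell$ is finite, and we may take $\lambda=\ell$.

\medskip\noindent
{\bf Step D:} {\it We have $L\le\ell$.}

Choose $x_k\downarrow0$ with $F(x_k)/x_k\to\ell$. We first show that
\begin{equation}\label{eta}
\eta_k:=\max_{0\le t\le x_k}\frac{F(t)-\ell t}{x_k}\longrightarrow0.
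\end{equation}
As $F\ge G$, the reversed form of (\ref{compare}) holds with $a=1$; that line does not use the strict inequality near zero. Together with (\ref{fixed}) and Lemma~1, it gives
\begin{equation}\label{gap}
0\le\int_0^{x_k}(F-G)\bigl(n(x_k-y)\bigr)\,dG^{n-1}(y)\le F^n(x_k)-G^n(x_k)=o(x_k^n).
\end{equation}

Note that $\eta_k\ge0$. If (\ref{eta}) fails, there is a $\delta\in(0,1/2)$ such that, for infinitely many $k$, some $t_k\in[0,x_k]$ satisfies $F(t_k)\ge\ell t_k+2\ell\delta x_k$. Since $F$ is non-decreasing and $G(t)\le\ell t$, we get $F-G\ge\ell\delta x_k$ on $[t_k,t_k+\delta x_k]$. In (\ref{gap}) this corresponds to a $y$-interval of length $\delta x_k/n$ contained in $[x_k/4,x_k]$. On that interval the density of $G^{n-1}$ is at least $c\,x_k^{n-2}$, with $c>0$ independent of $k$. The integral in (\ref{gap}) is then at least $c\ell\delta^2x_k^n/n$, a contradiction. This proves (\ref{eta}).

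Now take $\varepsilon_k=x_k/C$. For $0\le y\le C$ we have $F(\varepsilon_ky)/\varepsilon_k\le\ell y+C\eta_k$. Also, $\psi(y)\ge1$ and $y\le(1+1/K)\psi(y)$. Hence
\[
M(\varepsilon_k)\le(1+1/K)\,\ell+C\eta_k .
\]
By (\ref{barrier}) and (\ref{eta}), $L\le(1+1/K)\ell$. Since $K\ge1$ was arbitrary, $L\le\ell$. \hfill$\Box$

\section{Concluding Remarks}

The proof of Theorem~1 rests on two features of the equation $\T F=F^n$: the left side is increasing in $F$, and both sides are homogeneous of degree $n$ in $F$. The weights $1/j$ enter only through Lemma~1, which says that the exponential cdf is a solution. Theorem~2 shows that the analyticity assumption of Yanev and Chakraborty (2016) can be dropped altogether, and that no density need exist.

The cdf of an order statistic other than the maximum is not homogeneous in $F$. Our argument therefore does not cover the results of Milo\v{s}evi\'c and Obradovi\'c (2016) and Aleksi\'c et al.\ (2026) for those statistics. For the minimum, the analogue of Theorem~2 is known to be false (cf.\ Huang, 1974). Indeed, let $p$ be a positive, non-constant, smooth function of period $\log n$ with $p+p'\ge0$. Then $1-F(x)=\exp\{-x\,p(\log x)\}$, $x>0$, defines a continuous non-exponential distribution for which $\min\{X_1,\ldots,X_n\}\stackrel{d}{=}X_1/n$.

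\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Ahsanullah, M., Yanev, G.P., Onica, C., 2011. Characterizations of logistic distribution through order statistics with independent exponential shifts. arXiv:1112.3982.

\item Aleksi\'c, D.G., D\v{z}ami\'c, D., Milo\v{s}evi\'c, B., Obradovi\'c, M., 2026. Extending an order-statistic characterization of the exponential distribution. arXiv:2607.13302.

\item Arnold, B.C., Villase\~nor, J.A., 2013. Exponential characterizations motivated by the structure of order statistics in samples of size two. Statist. Probab. Lett. 83, 596--601.

\item Chakraborty, S., Yanev, G.P., 2013. Characterization of exponential distribution through equidistribution conditions for consecutive maxima. J. Statist. Appl. Probab. 2, 237--242.

\item Huang, J.S., 1974. On a theorem of Ahsanullah and Rahman. J. Appl. Probab. 11, 216--218.

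\item Kakosyan, A.V., Klebanov, L.B., Melamed, J.A., 1984. Characterization of Distributions by the Method of Intensively Monotone Operators. Lecture Notes in Mathematics 1088. Springer, Berlin.

\item Milo\v{s}evi\'c, B., Obradovi\'c, M., 2016. Some characterizations of the exponential distribution based on order statistics. Appl. Anal. Discrete Math. 10, 394--407. arXiv:1412.5019.

\item R\'enyi, A., 1953. On the theory of order statistics. Acta Math. Acad. Sci. Hungar. 4, 191--231.

\item Sukhatme, P.V., 1937. Tests of significance for samples of the $\chi^2$-population with two degrees of freedom. Ann. Eugenics 8, 52--56.

\item Yanev, G.P., Chakraborty, S., 2016. A characterization of exponential distribution and the Sukhatme--R\'enyi decomposition of exponential maxima. Statist. Probab. Lett. 110, 94--102. arXiv:1412.8401.

\end{list}

\end{document}
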